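\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\title{Near-optimal reduced order modeling with constrained poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hankel norm approximation finds an optimal reduced model of a stable linear system, but it offers no control over the poles of that model. We study model reduction when the poles must come from a prescribed set. Given any finite list of stable candidate poles, our polynomial-time algorithm selects $O(k/\eta^2)$ of them whose Hankel norm error is within a factor $1+\eta$ of that of the best $k$. If the poles must instead satisfy a decay rate, a size bound, and a damping bound (for example, be real), then $O(k/\eta)$ poles give the same guarantee in the $H^\infty$ norm, in time that is also polynomial in the slope of the damping sector. The constants are absolute. With $m$ inputs and $p$ outputs, each selected pole costs at most $\min(m,p)$ states. For systems with one input or one output, and an arbitrary set of admissible poles that may be repeated, we also prove a constrained form of the Adamyan--Arov--Krein theorem. Up to absolute constants in the order and the Hankel error, the least order is the value of an explicit covering linear program. The main tool is a nearly isometric form of Wolff's theorem on ideals of bounded analytic functions.
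\end{abstract}

\section{Introduction}

A reduced model is judged by its poles as well as by its error. The poles decide how fast transients decay, how stiff the model is to simulate, and whether it oscillates. Designers therefore confine them to a region~\cite{CG}, require them to be real, or select them from the poles of the full system so that the states keep a physical meaning~\cite{Davison,VMP}.

Hankel norm approximation (HNA) does not accept such constraints. It attains the optimal error $\sigma_{k+1}$ at order $k$~\cite{AAK,Glover}, and the poles go wherever optimality sends them. Yu and Townsend~\cite{YT} combine HNA with the block-AAA algorithm to reduce systems given by samples. They observe that the reduced state matrix can be very large, and their rank analysis assumes that its pseudospectrum avoids the imaginary axis. This suggests a question: can one say in advance where the poles may lie and still compute a nearly optimal model? In this paper, we show that one can, at the price of a constant factor in the number of poles.

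To be precise, let $G(s)=D+C(sI-A)^{-1}B$ be a stable system of order $n$ with $m$ inputs and $p$ outputs. For a finite multiset $S$ in the open left half-plane, define
\begin{equation}\label{eq.RS}
\cR(S)=\Big\{\frac{F(s)}{\prod_{\lambda\in S}(s-\lambda)} \;\Big|\; F \text{ is a $p\times m$ matrix polynomial},\ \deg F\le |S|\Big\}.
\end{equation}
Every system of order $k$ lies in $\cR(S)$, where $S$ consists of its $k$ poles. Conversely, every element of $\cR(S)$ has order at most $\min(m,p)|S|$. For a fixed $S$, finding the best approximation from $\cR(S)$ is a convex problem. The difficulty is to choose $S$ from an admissible set $\cP$.

The Hankel singular values do not settle this choice. For example, a first-order system with its pole at $-\zeta+i$, where $\zeta$ is small, needs about $\zeta^{-1}\log(\sigma_1/\varepsilon)$ real poles to reach Hankel error $\varepsilon$ (see~\eqref{eq.eS}). We prove three results.
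\begin{itemize}
\item \textbf{Finite lists (Theorem~\ref{thm.list}).} Suppose that some $k$ entries of a finite list $\cP$ achieve Hankel error $\varepsilon$. In polynomial time, we find $O(k/\eta^2)$ entries that achieve $(1+\eta)\varepsilon$. No entry is used twice. Taking $\cP$ to be the spectrum of $A$ gives a guarantee for modal truncation with refitted residues.
\item \textbf{The least order (Theorem~\ref{thm.LP}).} Suppose that $\min(m,p)=1$, that $\cP$ is arbitrary, and that poles may be repeated. The Gramians of $G$ define a demand function, and each admissible pole supplies its Green's function. The least order needed for Hankel error $\varepsilon$ is the least mass that covers the demand, up to absolute constants in the order and in $\varepsilon$.
\item \textbf{Regions and the $H^\infty$ norm (Theorem~\ref{thm.region}).} Let $\cP$ be given by $\operatorname{Re}\lambda\le-\alpha$, $|\lambda|\le R$, and $|\operatorname{Im}\lambda|\le\kappa|\operatorname{Re}\lambda|$, with repetition allowed. If $k$ poles in $\cP$ achieve $H^\infty$ error $\varepsilon$, we find $O(k/\eta)$ poles in $\cP$ that achieve $(1+\eta)\varepsilon$. The time is polynomial in $\kappa$, $k$, $1/\eta$, and the input length. The case $\kappa=0$ gives real poles.
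\end{itemize}

Earlier theory mostly treats the two extremes. Fixed poles are covered by Nehari's theorem and free poles by Adamyan--Arov--Krein (AAK) theory~\cite{Peller}. With restricted poles, sharp rates are known for particular functions, such as $e^{-x}$~\cite{Andersson}. Modes are selected by dominance criteria~\cite{RM} or by mixed-integer programming~\cite{VMP}. Atomic norm methods~\cite{SBTR} accept a dictionary of poles, but their bounds involve the sizes of the residues. A constrained AAA algorithm enforces stability~\cite{BGAG}. For scalar systems with free poles, a quasi-convex relaxation of the $H^\infty$ problem is available~\cite{SMD}, and the exact problem is NP-hard~\cite{GH}. We know of no earlier polynomial-time method, for general $G$ and constrained poles, whose order and error are both within constant factors of optimal.

Our argument replaces an operator inequality by pointwise inequalities, which are linear in the poles after taking logarithms. Wolff's theorem~\cite[Ch.~VIII]{Garnett} brings us back to operators, and we follow his proof to get a version with constant close to one. Other quantitative versions are in~\cite{Trent,Treil}. The algorithm borrows the round-or-cut strategy of Carr et al.~\cite{CFLP} and Littlestone's multiplicative update~\cite{Littlestone}. The $H^\infty$ step is a pole-constrained relative of Pekarskii's Jackson inequality~\cite{Pekarskii}. It uses the kernel of the rational Fej\'er operators~\cite{Rusak}.

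Section~\ref{sec.prelim} sets up notation. We describe the algorithm in Section~\ref{sec.alg}. In Section~\ref{sec.analysis}, we analyze it and derive the formula for the least order. Section~\ref{sec.adapt} treats regions and the $H^\infty$ norm. The technical proofs are in the appendices.

\section{Preliminaries}\label{sec.prelim}

We write $X\lesssim Y$ or $X=O(Y)$ if $X\le cY$ for an absolute constant $c$. In statements about running time, inputs have rational real and imaginary parts and are written in binary.

\subsection{The unit disk and the Hankel operator}

The substitution $z=(1+s)/(1-s)$ maps the left half-plane onto the unit disk $\D$, with boundary $\T$. It preserves the form~\eqref{eq.RS}, the Hankel norm, and the $H^\infty$ norm~\cite{Glover}. Hence, from now on, $G(z)=D+C(zI-A)^{-1}B$ is a minimal realization with the spectrum of $A$ in $\D$.

Let $H^2$ and $H^\infty$ be the Hardy spaces of $\D$, and let $d\mathrm m$ be normalized arc length on $\T$. Write $\Pi_+$ for the projection onto $H^2$ and $\Pi_-=I-\Pi_+$. The Hankel operator of $G$ is $\Gamma f=\Pi_-(Gf)$ for $f\in H^2(\C^m)$, and $\|G\|_H=\|\Gamma\|$. Nehari's theorem states that this norm is the $L^\infty$ distance from the symbol to $H^\infty$. We also use Glover's bound~\cite[Sect.~9]{Glover}: a stable scalar system $Z$ satisfies
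\begin{equation}\label{eq.glover}
\|Z-Z(\infty)\|_\infty\le 2\sum\nolimits_j\sigma_j(Z).
\end{equation}

We have $\Gamma=\mathcal O\mathcal C$, where $\mathcal Cf=\sum_jA^jBf_j$ and $\mathcal Ox=C(zI-A)^{-1}x$. The Gramians are $P=\mathcal C\mathcal C^*$ and $Q=\mathcal O^*\mathcal O$. If $T_h$ is multiplication by a scalar $h\in H^\infty$, then $\Gamma T_h=\mathcal Oh(A)\mathcal C$.

A \emph{row} is a finite tuple $b=(b_1,\dots,b_r)$ of scalar rational functions with no poles in $\overline\D$. We put $|b|^2=\sum_i|b_i|^2$ and $\Gamma T_b=[\Gamma T_{b_1}\ \cdots\ \Gamma T_{b_r}]$. Thus,
\begin{equation}\label{eq.LMI}
\|\Gamma T_b\|\le\varepsilon\quad\Longleftrightarrow\quad\sum\nolimits_i b_i(A)Pb_i(A)^*\preceq\varepsilon^2Q^{-1}.
\end{equation}

\subsection{Approximation with fixed poles}

For $a\in\D$ and a finite multiset $S\subset\D$, define
\[
\theta_a(z)=\frac{z-a}{1-\bar az},\qquad \rho(z,a)=|\theta_a(z)|,\qquad g(z,a)=-\log\rho(z,a),
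\]
\[
\Theta_S=\prod_{a\in S}\theta_a,\qquad u_S(z)=\sum_{a\in S}g(z,a)=-\log|\Theta_S(z)|.
\]
Here, $\rho$ is the pseudohyperbolic metric and $g$ is the Green's function of $\D$. Since $\cR(S)+H^\infty=\overline{\Theta_S}H^\infty$, Nehari's theorem gives the classical formula
\begin{equation}\label{eq.eS}
E(S):=\min_{\hat G\in\cR(S)}\|G-\hat G\|_H=\|\Gamma T_{\Theta_S}\|.
\end{equation}

\begin{problem}\label{prob.H}
Given $\cP\subset\D$ and $\varepsilon>0$, find a smallest $S$ drawn from $\cP$ with $E(S)\le\varepsilon$.
\end{problem}

The next lemma lets us move poles slightly.

\begin{lemma}\label{lem.move}
Let $S'$ be obtained by moving each point of $S$ a $\rho$-distance of at most $\xi\le1/2$. Then:
\begin{itemize}
\item[(a)] $E(S')\le E(S)+4\xi|S|\,\|\Gamma\|$.
\item[(b)] For every $V\in\cR(S)$, there is a $V'\in\cR(S')$ with $\|V-V'\|_\infty\le16\xi|S|^2\|V\|_H$.
\end{itemize}
\end{lemma}

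\begin{proof}
Up to a unimodular constant, $\theta_{a'}=\theta_c\circ\theta_a$ with $|c|=\rho(a,a')$. Moreover, $|\theta_c(z)-z|\le4\xi$ on $\overline\D$. Hence, $\|\Theta_S-\gamma\Theta_{S'}\|_\infty\le4\xi|S|$ for some $\gamma\in\T$, which proves (a). For (b), apply (a) to $V$ in place of $G$ and choose the constant term so that $V'(\infty)=V(\infty)$. For unit vectors $v_1,v_2$, the scalar system $v_1^*(V-V')v_2$ has order at most $2|S|$. Now use~\eqref{eq.glover}.
\end{proof}

\section{An algorithm for selecting poles}\label{sec.alg}

In this section, $\cP$ is a list of $N$ points of $\D$. A point may be listed several times, but each entry may be used only once. The algorithm keeps a weight on each entry and rounds the weights to a sublist. If the error of the sublist is too large, it learns which weights to increase.

\subsection{From pointwise bounds to Hankel norm bounds}

Wolff's theorem states that if $|h|\le|b|$ on $\D$, then $h^3$ lies in the ideal generated by the entries of $b$. We need its constant to approach one as the exponent grows.

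\begin{theorem}\label{thm.wolff}
There is an absolute constant $c_0$ with the following property. Let $\nu\ge8$ and $K\ge1$. Let $b$ be a row with $|b|\le1$, and let $h$ be a scalar rational function with $|h|\le\min(1,K|b|^\nu)$ on $\D$. Then, for every bounded operator $L$ defined on $H^2(\C^m)$,
\[
\|LT_h\|\le\big(1+c_0K/\sqrt\nu\big)\,\|LT_b\|.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app.wolff}.
\end{proof}

\subsection{Rounding fractional poles}

We round weights to a sublist while nearly preserving their Green's potential everywhere at once. A truncation is necessary, because even a tiny weight has infinite potential at its own location.

\begin{lemma}\label{lem.round}
There is an absolute constant $c_1\ge1$ with the following property. Given weights $w_a\in[0,1]$ on a finite list, one can compute in polynomial time a sublist $S$ with $|S|\le2\sum_aw_a$ and
\[
\sum\nolimits_a w_a\min\{g(z,a),\,1+u_S(z)\}\le c_1\big(1+u_S(z)\big),\qquad z\in\overline\D\setminus S.
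\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app.round}.
\end{proof}

\subsection{A convex relaxation and the algorithm}

Let $q(z)=\prod_{a\in\cP}(1-\bar az)$. For every sublist $S$, the function $q\Theta_S$ is a polynomial of degree at most $N$. We relax $\Theta_S$ to a row $b=(F_1,\dots,F_r)/q$ with $\deg F_i\le N$.

Let $y_i$ be the coefficient vector of $F_i$ and put $Y=\sum_iy_iy_i^*$. Every positive semidefinite $Y$ arises in this way, and we write $b_Y$ for a corresponding row. Both $|b_Y(z)|^2$ and the sum in~\eqref{eq.LMI} are linear in $Y$. Hence, for a sublist $J$, the set
\[
\cY_J=\big\{Y\succeq0 \;\big|\; |b_Y|\le1\text{ on }\T,\ \|\Gamma T_{\Theta_J}T_{b_Y}\|\le\varepsilon\big\}
\]
is convex and compact.

\begin{algorithm}\label{alg.main}\normalfont
\textbf{Input:} $G$, $\cP$, an integer $1\le k\le N$, $\eta\in(0,1]$, and $0<\varepsilon<\|\Gamma\|$.

Choose an integer $\nu=O(\eta^{-2})$ with $\nu\ge8$ and $c_0e/\sqrt\nu\le\eta/2$. Start with $x_a=1/N$ for $a\in\cP$. Repeat the following two stages at most $\lceil4k\log N\rceil+1$ times.

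\textbf{Stage I: Rounding.}
\begin{enumerate}
\item Set $w_a=4c_1\nu k\,x_a$ and $J=\{a\mid w_a>1\}$.
\item Apply Lemma~\ref{lem.round} to the entries outside $J$ to obtain $S'$.
\item If $E(J\cup S')\le(1+\eta)\varepsilon$, return $S=J\cup S'$.
\end{enumerate}

\textbf{Stage II: Reweighting.}
\begin{enumerate}\setcounter{enumi}{3}
\item Set $t(z)=\frac2\nu(1+u_{S'}(z))$. Find a probability vector $\pi$ on finitely many points of $\overline\D\setminus S'$ such that
\begin{equation}\label{eq.cert}
\sum\nolimits_z\pi_z\,e^{t(z)}|b_Y(z)|^2\le1+\frac1{2\nu}\qquad\text{for all }Y\in\cY_J.
\end{equation}
\item Set $\bar t=\sum_z\pi_zt(z)$. For $a\notin J$, set
\[
\ell_a=\sum\nolimits_z\pi_z\min\{2g(z,a),1+t(z)\},\qquad\gamma_a=\min\{\ell_a/\bar t,1\}.
\]
For $a\in J$, set $\gamma_a=0$.
\item Multiply each $x_a$ by $1+\gamma_a$ and normalize so that $\sum_ax_a=1$.
\end{enumerate}
\end{algorithm}

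If $\varepsilon\ge\|\Gamma\|$, the empty sublist already solves Problem~\ref{prob.H}.

\section{Analysis of the algorithm}\label{sec.analysis}

\subsection{Error and running time}

\begin{theorem}\label{thm.list}
Let $G$ be stable and let $\cP$ be a finite list in $\D$. Let $\varepsilon>0$ and $\eta\in(0,1]$. Suppose that some sublist $S_*$ has $|S_*|\le k$ and $E(S_*)\le\varepsilon$. Then, in time polynomial in $1/\eta$ and the input length, Algorithm~\ref{alg.main} returns a sublist $S$ with
\[
|S|=O(k/\eta^2),\qquad E(S)\le(1+\eta)\varepsilon.
\]
\end{theorem}

\begin{proof}
In every round, $|J\cup S'|\le2\sum_aw_a=8c_1\nu k$. We must show that step 4 can be carried out and that the algorithm returns.

\emph{Existence of $\pi$.} Suppose that the test in step 3 fails. Choose a rational $\tau$ that is between one half of $\eta\varepsilon^2/(4\|\Gamma\|^2)$ and that number. Define the concave function
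\[
f(Y)=\min\big\{e^{t(z)}|b_Y(z)|^2 \;\big|\; z\in\overline\D,\ e^{-t(z)}\ge\tau\big\}.
\]
We claim that $f<1$ on $\cY_J$. If $f(Y)\ge1$, then the row $b=(\sqrt{1-\tau}\,b_Y,\sqrt\tau)$ satisfies
\[
1\ge|b|^2\ge\max(|b_Y|^2,\tau)\ge e^{-t}\quad\text{on }\overline\D.
\]
That is, $|\Theta_{S'}|\le e|b|^\nu$. Theorem~\ref{thm.wolff} with $L=\Gamma T_{\Theta_J}$ gives
\[
E(J\cup S')\le(1+\eta/2)\big(\varepsilon^2+\tau\|\Gamma\|^2\big)^{1/2}\le(1+\eta)\varepsilon,
\]
a contradiction.

\emph{Computation of $\pi$.} The set $\cY_J$ satisfies $\operatorname{tr}Y\le4^N$. It contains a ball centered at a small multiple of $I$, and the logarithm of its radius is polynomially bounded. Its constraints are linear matrix inequalities and a univariate polynomial inequality.

The $\nu$th power of $e^{t}|b_Y|^2$ is $e^2|b_Y|^{2\nu}/|\Theta_{S'}|^2$. Thus, evaluating $f$ means minimizing a rational function of two real variables over a semialgebraic set. This takes time polynomial in the degree, the coefficient length, and the number of digits required~\cite{BPR}.

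The ellipsoid method~\cite{GLS} therefore maximizes $f$ over $\cY_J$ to accuracy $1/(8\nu)$ in polynomial time. Let $Z$ be the set of minimizing points $z$ that it generates. The run is equally valid when the minimum defining $f$ is restricted to $Z$. Hence, the restricted function is at most $1+1/(4\nu)$ on $\cY_J$. By the minimax theorem, some $\pi$ on $Z$ makes the left side of~\eqref{eq.cert} at most $1+1/(4\nu)$ for all $Y\in\cY_J$. A second convex minimization, to accuracy $1/(4\nu)$, finds a $\pi$ satisfying~\eqref{eq.cert}.

\emph{Progress.} For $t\ge0$ and $s_a\in[0,\infty]$, we have
\[
e^{t-\sum_as_a}\ge1+t-\sum\nolimits_a\min(s_a,1+t).
\]
Indeed, the right side is nonpositive if some $s_a\ge1+t$, and otherwise this is the inequality $e^v\ge1+v$.

Since $\Theta_{S_*}$ divides $\Theta_J\Theta_{S_*\setminus J}$, the single function $\Theta_{S_*\setminus J}$ is a row $b_Y$ with $Y\in\cY_J$. Insert it into~\eqref{eq.cert} and use the last inequality with $s_a=2g(z,a)$. As $\bar t\ge2/\nu$, we get
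\[
\sum_{a\in S_*\setminus J}\ell_a\ge\bar t-\frac1{2\nu}\ge\frac34\bar t,\qquad\text{so}\qquad\sum_{a\in S_*}\gamma_a\ge\frac34.
\]
On the other hand, $1+t\le2(1+u_{S'})$. Lemma~\ref{lem.round} therefore gives
\[
\sum_{a\notin J}w_a\ell_a\le2c_1\sum_z\pi_z\big(1+u_{S'}(z)\big)=c_1\nu\bar t,\qquad\text{so}\qquad\sum_ax_a\gamma_a\le\frac1{4k}.
\]
Since $\log(1+\gamma)\ge\gamma\log2$ on $[0,1]$, step 6 increases $\sum_{a\in S_*}\log x_a$ by at least $\frac34\log2-\frac14>0.26$. The increase still exceeds $1/4$ if the new weights are computed with relative error $1/(400k)$, so polynomially many digits suffice. The sum starts at $-k\log N$ or above and is never positive. Thus, Stage II is executed at most $4k\log N$ times.
\end{proof}

Once $S$ is known, one convex minimization over $\cR(S)$ gives the model. If the algorithm does not return, then no $k$ entries achieve error $\varepsilon$. Hence, one can search over $k$ or over $\varepsilon$.

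\subsection{The least order of a constrained model}

We now let $\cP\subset\D$ be any nonempty set and allow repetition. Let $n_\cP(\varepsilon)$ be the least size of a multiset $S$ drawn from $\cP$ with $E(S)\le\varepsilon$. We assume that $m=1$; the case $p=1$ follows by transposition. Then $n_\cP(\varepsilon)$ is the least order of a model with poles in $\cP$ and Hankel error at most $\varepsilon$. The AAK theorem says that $n_\D(\varepsilon)=\#\{j\mid\sigma_j>\varepsilon\}$.

With $v(z)=(I-\bar zA)^{-1}B$, define
\[
\beta(z)=1-(1-|z|^2)\,v(z)^*(P+\varepsilon^2Q^{-1})^{-1}v(z),\qquad d(z)=\frac12\log^+\frac1{2\beta(z)}.
\]
We call $d$ the \emph{demand}. It depends on $G$ and $\varepsilon$, but not on $\cP$.

\begin{lemma}\label{lem.canon}
Let $m=1$. There is a row $b$, with at most $n+1$ entries of degree at most $n$, such that $0<|b|^2=\beta\le1$ on $\D$ and $\|\Gamma T_b\|\le\varepsilon$. Moreover, $E(S)\le\varepsilon$ implies $|\Theta_S|^2\le2\beta$ on $\D$.
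\end{lemma}

\begin{proof}
Put $X=I+\Gamma^*\Gamma/\varepsilon^2$ and
\[
M=X^{-1}=I-\mathcal C^*(P+\varepsilon^2Q^{-1})^{-1}\mathcal C.
\]
Since $\|\Gamma T_zf\|\le\|\Gamma f\|$, we have $T_z^*XT_z\preceq X$. Thus, $X^{1/2}T_zX^{-1/2}$ is a contraction, and taking adjoints gives $T_zMT_z^*\preceq M$.

The range of $M-T_zMT_z^*$ consists of polynomials of degree at most $n$ divided by $\det(I-zA^*)$. Hence, $M-T_zMT_z^*=\sum_i\langle\cdot,b_i\rangle b_i$ for at most $n+1$ such functions $b_i$. Telescoping gives $M=\sum_iT_{b_i}T_{b_i}^*$. Testing this identity on the kernel $k_z(\zeta)=(1-\bar z\zeta)^{-1}$ gives
\[
|b(z)|^2=(1-|z|^2)\langle Mk_z,k_z\rangle=\beta(z).
\]
Also, $\|\Gamma T_b\|^2=\|\Gamma M\Gamma^*\|\le\varepsilon^2$.

If $E(S)\le\varepsilon$, then $T_{\Theta_S}^*XT_{\Theta_S}\preceq2I$, so $T_{\Theta_S}T_{\Theta_S}^*\preceq2M$. Testing on $k_z$ proves the last claim.
\end{proof}

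Let $\Lambda_\cP(\varepsilon)$ be the infimum of $\mu(\cP)$ over all finitely supported measures $\mu\ge0$ on $\cP$ such that
\begin{equation}\label{eq.cover}
\int\min\{g(z,a),d(z)\}\,d\mu(a)\ge d(z)\qquad\text{for all }z\in\D.
\end{equation}

\begin{theorem}\label{thm.LP}
There is an absolute constant $c$ such that, for every stable single-input system, every nonempty $\cP\subset\D$, and every $\varepsilon>0$,
\[
c^{-1}n_\cP(c\varepsilon)\le\Lambda_\cP(\varepsilon)\le n_\cP(\varepsilon).
\]
\end{theorem}

\begin{proof}
If $E(S)\le\varepsilon$, then $u_S\ge d$ by Lemma~\ref{lem.canon}. The counting measure of $S$ therefore satisfies~\eqref{eq.cover}, which proves the upper bound.

Conversely, let $\mu$ satisfy~\eqref{eq.cover}. Split the atoms of $8c_1\mu$ into entries of weight at most one. Lemma~\ref{lem.round} gives a multiset $S$ with $|S|\le16c_1\mu(\cP)$. For $z\notin S$ and $l=1+u_S(z)$, we have
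\[
\min\{d(z),l\}\le\int\min\{g(z,a),l\}\,d\mu(a)\le l/8.
\]
The first inequality holds because $\min(g,l)\ge\min(1,l/d)\min(g,d)$ when $d>0$. It follows that $l\ge8d(z)$. In terms of the row in Lemma~\ref{lem.canon}, this says that $|\Theta_S|\le16e|b|^8$. Theorem~\ref{thm.wolff} now gives $E(S)\lesssim\varepsilon$.
\end{proof}

\section{Adaptations to pole regions and the $H^\infty$ norm}\label{sec.adapt}

For $0<\alpha\le R$ and $\kappa\ge0$, let $\cP$ be the image in $\D$ of
\begin{equation}\label{eq.region}
\{\lambda\in\C \mid \operatorname{Re}\lambda\le-\alpha,\ |\lambda|\le R,\ |\operatorname{Im}\lambda|\le\kappa|\operatorname{Re}\lambda|\}.
\end{equation}
In the hyperbolic metric, these three constraints define a horodisk, a half-plane, and a neighborhood of a geodesic. Thus, $\cP$ is compact and hyperbolically convex. It is covered by $O((1+\kappa)\log(2R/\alpha))$ balls of $\rho$-radius $1/2$.

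\begin{problem}
Find a smallest multiset $S$ drawn from $\cP$ such that some $\hat G\in\cR(S)$ has $\|G-\hat G\|_\infty\le\varepsilon$.
\end{problem}

\begin{theorem}\label{thm.region}
Let $G$ be stable, let $\cP$ be given by~\eqref{eq.region}, and let $k\ge1$, $\varepsilon>0$, and $\eta\in(0,1]$. Let $\|\cdot\|$ be the Hankel norm or the $H^\infty$ norm. Suppose that $\|G-G_*\|\le\varepsilon$ for some $G_*\in\cR(S_*)$, where $S_*$ is a multiset of at most $k$ points of $\cP$. Then one can compute a multiset $S$ in $\cP$ and a $\hat G\in\cR(S)$ with
\[
\|G-\hat G\|\le(1+\eta)\varepsilon,\qquad
|S|=\begin{cases}O(k/\eta^2)&\text{in the Hankel norm},\\ O(k/\eta)&\text{in the $H^\infty$ norm}.\end{cases}
\]
The time is polynomial in $\kappa$, $k$, $1/\eta$, and the input length.
\end{theorem}

We need two lemmas. The first replaces $\cP$ by a finite set. A uniform grid would be too large, because a dominant pole may have to be placed with accuracy about $\varepsilon/\|\Gamma\|$.

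\begin{lemma}\label{lem.net}
Under the hypotheses of Theorem~\ref{thm.region}, one can compute in polynomial time a finite set $\cP_0\subset\cP$ such that some multiset $S$ of at most $8k$ points of $\cP_0$ has $E(S)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app.net}.
\end{proof}

The second lemma constructs a localized kernel. For a nonempty multiset $U\subset\D$ and $x,\zeta\in\T$, put
\[
K_U(\zeta,x)=\frac{|\Theta_U(\zeta)-\Theta_U(x)|^2}{|\zeta-x|^2\,|\Theta_U'(\zeta)|\,|\Theta_U'(x)|}.
\]
This is the squared modulus of the normalized reproducing kernel of $\mathcal K_U=H^2\ominus\Theta_UH^2$. Every orthonormal basis $(e_i)$ of $\mathcal K_U$ satisfies $\sum_i|e_i|^2=|\Theta_U'|=\sum_{a\in U}|\theta_a'|$ on $\T$. Consequently,
\begin{equation}\label{eq.kernel}
K_U\le1,\qquad\int_\T K_U(\zeta,x)\,|\Theta_U'(\zeta)|\,d\mathrm m(\zeta)=1.
\end{equation}

\begin{lemma}\label{lem.kernel}
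Let finitely many points $a\in\D$ carry weights $w_a\ge0$ with total $W\ge1$. In time polynomial in $W$ and the input length, one can compute a nonempty multiset $U$ in their hyperbolic convex hull with $|U|\le W$ and
\[
\sup_{x\in\T}\int_\T K_U(\zeta,x)\sum\nolimits_aw_a|\theta_a'(\zeta)|\,d\mathrm m(\zeta)\lesssim1.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app.kernel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.region}]
It suffices to obtain the error $(1+O(\eta))\varepsilon$ and then rescale $\eta$.

\emph{A first model.} In both cases, $\|G-G_*\|_H\le\varepsilon$. Apply Theorem~\ref{thm.list} with $\eta=1$ to the list containing $8k$ copies of each point of $\cP_0$. This gives a $G_0\in\cR(S_0)$ with $|S_0|\lesssim k$ and $\|G-G_0\|_H\lesssim\varepsilon$. The unknown difference $G_*-G_0$ has Hankel norm $O(\varepsilon)$, and it uses at most $k_1=k+|S_0|$ poles.

Let $\cP_1\supset S_0$ be a $\xi$-net of $\cP$ in the metric $\rho$, where $\xi$ is a small absolute multiple of $\eta^3/k^3$. By Lemma~\ref{lem.move}(b), there are a multiset $S_1$ in $\cP_1$ with $|S_1|\le k_1$ and a $V_1\in\cR(S_1)$ such that
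\begin{equation}\label{eq.V1}
\|G-G_0-V_1\|\le(1+\eta)\varepsilon,\qquad\|V_1\|_H\le c_2\varepsilon,
\end{equation}
where $c_2$ is absolute. Let $\mathcal L$ be the list containing $2k_1$ copies of each point of $\cP_1$. In the Hankel norm, applying Theorem~\ref{thm.list} to $\mathcal L$ finishes the proof. From now on, the norm is $\|\cdot\|_\infty$.

\emph{A convex program.} Write a positive semidefinite operator on $\mathcal K_{\mathcal L}$ as $\Delta=\sum_i\langle\cdot,f_i\rangle f_i$, and put $s_\Delta=\sum_i|f_i|^2$ on $\T$. This function is linear in $\Delta$. We extend $\Delta$ by zero to $H^2$ and let it act on vector functions entrywise. We look for $V\in\cR(\mathcal L)$, $\Delta\succeq0$, and weights $w_a\ge0$ on $\cP_1$ such that
\begin{align}
&\|G-G_0-V\|_\infty\le(1+2\eta)\varepsilon,\label{eq.sdp1}\\
&\Big|\int_\T\zeta\,h^{\mathsf T}Vf\,d\mathrm m\Big|\le2c_2\varepsilon\,\|\Delta^{1/2}f\|\,\|\Delta^{1/2}h\|,\quad f\in H^2(\C^m),\ h\in H^2(\C^p),\label{eq.sdp2}\\
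&s_\Delta\le\sum\nolimits_aw_a|\theta_a'|\ \text{ on }\T,\qquad\sum\nolimits_aw_a\le2k_1.\label{eq.sdp3}
\end{align}
The form in~\eqref{eq.sdp2} has norm $\|V\|_H$. For $V\in\cR(S)$, it vanishes when $f$ or $h$ is divisible by $\Theta_S$. Hence, \eqref{eq.sdp2} is a finite linear matrix inequality, with the form in its off-diagonal block and copies of $\Delta$ and its transpose on the diagonal.

By~\eqref{eq.V1}, the constraints hold when $V=V_1$, $\Delta$ is the projection onto $\mathcal K_{S_1}$, and $w$ counts the points of $S_1$. Increasing $\Delta$ and $w$ slightly makes them all strict, with margins of polynomial bit length. The feasible set is bounded. Thus, the ellipsoid method finds a solution in polynomial time.

\emph{Compressing $V$.} We may increase the weights so that their sum is $2k_1$. Apply Lemma~\ref{lem.kernel} to $w/\eta$. We obtain a $U\subset\cP$ with $r=|U|\le2k_1/\eta$ and
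\begin{equation}\label{eq.small}
\int_\T K_U(\zeta,x)\,s_\Delta(\zeta)\,d\mathrm m(\zeta)\lesssim\eta,\qquad x\in\T.
\end{equation}
Let $z_1,\dots,z_{r-1}$ be the critical points of $\Theta_U$ in $\D$. By Walsh's theorem~\cite{Walsh}, the critical points in $\D$ of a finite Blaschke product lie in the hyperbolic convex hull of its zeros. Hence, every $z_j$ is in $\cP$.

The remaining critical points are the reflections $1/\bar z_j$. Therefore, $|\Theta_U'|=|O|^2$ on $\T$, where
\[
O(z)=\text{const}\cdot\prod\nolimits_j(1-\bar z_jz)\Big/\prod\nolimits_{a\in U}(1-\bar az).
\]
Take an orthonormal basis $(e_i)$ of $\mathcal K_U$ and set $\psi_i=e_i/O\in H^\infty$. Then $\sum_i|\psi_i|^2=1$ on $\T$. Also, $\overline{\psi_i}$ agrees on $\T$ with a proper rational function whose denominator is $\prod_j(z-z_j)$. Split $V=V_++V_-$, where
\[
V_\pm=\sum\nolimits_{i,j}\overline{\psi_i}\,\overline{\psi_j}\;\Pi_\pm(\psi_i\psi_jV).
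\]
Both $V$ and $V_-$ are analytic outside $\D$, including at infinity, and so $V_+$ is too. Moreover, $\prod_j(z-z_j)^2V_+$ is analytic in $\D$. Thus, $V_+\in\cR(S_2)$, where $S_2$ lists each $z_j$ twice.

To bound $V_-$, fix $x\in\T$ and put $\phi=\sum_i\overline{\psi_i(x)}\,\psi_i$. Then $|\phi|^2=K_U(\cdot,x)$ on $\T$, and $V_-(x)=Z(x)$ for $Z=\Pi_-(\phi^2V)$. For unit vectors $v_1,v_2$, the Hankel form of $v_1^*Zv_2$ is
\[
(f,h)\mapsto\int_\T\zeta\,(\phi h)\,v_1^*Vv_2\,(\phi f)\,d\mathrm m.
\]
By~\eqref{eq.sdp2}, this form is $2c_2\varepsilon$ times a contraction composed with $\Delta^{1/2}T_\phi$ on each side. Its singular values therefore sum to at most
\[
2c_2\varepsilon\,\|\Delta^{1/2}T_\phi\|_{\rm HS}^2=2c_2\varepsilon\sum\nolimits_i\|T_\phi^*f_i\|^2\le2c_2\varepsilon\int_\T|\phi|^2s_\Delta\,d\mathrm m.
\]
Since $Z(\infty)=0$, the bounds~\eqref{eq.glover} and~\eqref{eq.small} give $\|V_-\|_\infty\lesssim\eta\varepsilon$. By~\eqref{eq.sdp1},
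\[
\|G-G_0-V_+\|_\infty\le(1+O(\eta))\varepsilon.
\]

\emph{The output.} We have $\|\Delta\|\le\operatorname{tr}\Delta\le2k_1$, so $\|V_+\|_H\lesssim k\varepsilon$. Compute the $z_j$ approximately and replace each by a point of $\cP_1$ within distance $2\xi$. By Lemma~\ref{lem.move}(b), this adds $O(\eta\varepsilon)$ to the error. Let $S$ consist of $S_0$ and two copies of each new point, so that $|S|=O(k/\eta)$. A convex minimization over $\cR(S)$, to accuracy $\eta\varepsilon$, produces $\hat G$.
\end{proof}

Theorems~\ref{thm.list} and~\ref{thm.region} can replace the HNA stage of~\cite{YT}. Suppose that the stable intermediate system is within $\delta$ of the true system in the relevant norm, and that $k$ admissible poles approximate the true system within $\varepsilon$. By the triangle inequality, the final error is at most $(1+\eta)(\varepsilon+\delta)+\delta$. If $G$ is real and $\cP$ is closed under conjugation, then averaging $\hat G(z)$ with $\overline{\hat G(\bar z)}$ gives a real model. This does not increase the error and at most doubles the number of poles.

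\section{Conclusion}

Up to constant factors, choosing the poles of a Hankel norm approximation is a covering problem for Green's potentials. This gives nearly optimal pole selection from any finite list, and a formula for the least order when there is one input or one output. For the regions~\eqref{eq.region}, it also gives nearly optimal $H^\infty$ reduction.

We have not optimized the constants, and the algorithms rely on the ellipsoid method, so we make no claim about their practical speed. Three questions remain open here: whether an $H^\infty$ guarantee holds for arbitrary lists, whether the factor $\min(m,p)$ in the state dimension can be removed, and what is achievable with exactly $k$ poles.

\appendix

\section{Proof of Theorem~\ref{thm.wolff}}\label{app.wolff}

Let $d\omega=\frac2\pi\log\frac1{|z|}\,dx\,dy$ on $\D$. Green's formula reads
\[
\int_\T\varphi\,d\mathrm m-\varphi(0)=\int_\D\partial\bar\partial\varphi\,d\omega.
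\]
In particular, $\int|F'|^2d\omega\le\|F\|^2$ for scalar or vector $F\in H^2$. Uchiyama's lemma~\cite[App.~3]{Nikolski} states that
\begin{equation}\label{eq.uch}
\int_\D|F|^2\,\partial\bar\partial\varphi\,d\omega\le e\|F\|^2
\end{equation}
for every smooth subharmonic $\varphi$ with $0\le\varphi\le1$.

Replacing $b$ by $(\sqrt{1-\tau}\,b,\sqrt\tau)$ and letting $\tau\to0$, we may assume that $b$ has no zero in $\overline\D$. For a scalar polynomial $F$ with $\|F\|=1$, we construct an $X\in H^2(\C^r)$ with
\[
\sum\nolimits_ib_iX_i=hF,\qquad\|X\|\le1+c_0K/\sqrt\nu.
\]
Applying this to each coordinate of a vector polynomial proves the theorem.

Regard $b$ as a column vector and set $\varphi_i=\bar b_i/|b|^2$. Define the antisymmetric matrix
\[
\Omega_{ij}=\big(\overline{b_i'b_j}-\overline{b_ib_j'}\big)/|b|^4.
\]
Then $b^{\mathsf T}\varphi=1$ and $\Omega b=\bar\partial\varphi$. We give antisymmetric matrices the norm $|v|^2=\sum_{i<j}|v_{ij}|^2$, for which $|vb|\le|v||b|$. If $v$ is antisymmetric and $\bar\partial v=hF\Omega$, then
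\[
X=hF\varphi-vb
\]
is analytic and $b^{\mathsf T}X=hF$. Since $|h|\le|h|^{1/\nu}\le K^{1/\nu}|b|$, the first term has $L^2(\T)$ norm at most $K^{1/\nu}\le1+K/\nu$. It remains to choose $v$ with $\|v\|_{L^2(\T)}\lesssim K/\sqrt\nu$.

Take any smooth antisymmetric solution $v_0$ on $\overline\D$ and subtract $\Pi_+(v_0|_\T)$. By duality and Green's formula, the resulting $v$ satisfies
\[
\|v\|_{L^2(\T)}=\sup_y\Big|\int_\T v_0\cdot y\,d\mathrm m\Big|=\sup_y\Big|\int_\D\partial(hF\,\Omega\cdot y)\,d\omega\Big|.
\]
Here, $y$ ranges over antisymmetric polynomials with $y(0)=0$ and $\|y\|=1$, and $v\cdot y=\sum_{i<j}v_{ij}y_{ij}$.

Put $\chi=\partial\bar\partial\log|b|^2\ge0$, $\lambda=|\partial\log|b|^2|$, and $j=(\nu-4)/2\ge\nu/4$. Direct differentiation gives
\[
|\Omega|^2=\chi/|b|^4,\qquad|\partial\Omega|=2\lambda|\Omega|,\qquad\partial\bar\partial|b|^{2j}=|b|^{2j}(j\chi+j^2\lambda^2).
\]
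Since $|h|\le K|b|^{2j+4}$, the inequality~\eqref{eq.uch} gives, for $H=F$ or $H=y$,
\[
\int|h||\Omega|^2|H|^2d\omega\le\frac{eK}j,\qquad\int|h|\lambda^2|H|^2d\omega\le\frac{eK}{j^2}.
\]
Applying~\eqref{eq.uch} to $((|h|^2+\tau)/(1+\tau))^{1/2}$ and using Fatou's lemma as $\tau\to0$ gives
\[
\int\frac{|h'|^2}{|h|}|F|^2d\omega\le4e.
\]
The derivative $\partial(hF\,\Omega\cdot y)$ has four terms, in which $h$, $F$, $y$, or $\Omega$ is differentiated. By the Cauchy--Schwarz inequality and $|h|\le1$, their integrals are at most
\[
\sqrt{4e}\sqrt{\frac{eK}j},\qquad\sqrt{\frac{eK}j},\qquad\sqrt{\frac{eK}j},\qquad2\sqrt{\frac{eK}j}\sqrt{\frac{eK}{j^2}},
\]
respectively. Their sum is $O(K/\sqrt\nu)$. \qed

\section{Proof of Lemma~\ref{lem.round}}\label{app.round}

We run two greedy procedures, in the spirit of Cartan's covering lemma. Each starts from the full list. It repeatedly removes a cluster of weight in $[1,2)$ and selects one entry of that cluster, until the remaining weight is less than one. Let $S_1$ and $S_2$ be the two selections and let $S=S_1\cup S_2$. Then $|S|\le2\sum_aw_a$.

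The claim is trivial on $\T$, so fix $z\in\D\setminus S$ and put $l=1+u_S(z)$. Let $D(z,r)$ be the closed $\rho$-ball and let $W(r)$ be its weight. Then
\begin{equation}\label{eq.split}
\sum_aw_a\min\{g(z,a),l\}=\int_{e^{-l}}^1W(r)\frac{dr}r.
\end{equation}

\emph{Radii $r<1/6$.} The first procedure finds a smallest ball that is centered at a remaining entry and has remaining weight at least one. It selects the center and removes a cluster in this ball that contains the center.

As long as $D(z,r)$ has remaining weight at least one, the chosen ball has radius at most $2r$. During that time, every cluster meeting $D(z,r)$ has its center in $D(z,3r)$. Hence,
\[
W(r)\le1+2\,|S_1\cap D(z,3r)|.
\]
The radii $r<1/6$ therefore contribute at most $l+2u_{S_1}(z)\le3l$ to~\eqref{eq.split}.

\emph{Radii $r\ge1/6$.} These contribute $O\big(\sum_aw_a(1-\rho(z,a)^2)\big)$. Map $\D$ onto the upper half-plane and write $y_a=\operatorname{Im}a$ and $y=\operatorname{Im}z$. Then
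\[
1-\rho(z,a)^2=4yy_a/d_a^2,\qquad d_a=|z-\bar a|.
\]
Define the \emph{size} of a finite set as the larger of its greatest height and its horizontal diameter. The second procedure finds a set of least size among the sets of remaining entries with weight at least one. It prunes this set to a cluster, which has the same size by minimality. It selects the highest entry $a_j$ of the $j$th cluster. Let $s_j$ be the size of that cluster.

Call an entry $a$ \emph{good} if it lies in a cluster $j$ with $s_j\le8d_a$. In that case, $d_{a_j}\le13d_a$ and $y_{a_j}\ge y_a$. Thus,
\[
1-\rho(z,a)^2\lesssim1-\rho(z,a_j)^2\le2g(z,a_j).
\]
The good entries contribute $O(u_{S_2}(z))$.

Now fix $i\ge0$ and consider the entries that are not good and have $2^iy\le d_a<2^{i+1}y$. They form a set of size at most $2^{i+2}y$, while every cluster containing one of them has size greater than $2^{i+3}y$. When the first of them is removed, all are still present, so their total weight is less than one by minimality. The same bound holds if none is ever removed. Each has $1-\rho(z,a)^2\le4y/d_a\le2^{2-i}$. Summing over $i$ gives $O(1)$.

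Thus, \eqref{eq.split} is $O(l)$. Each greedy step examines polynomially many balls or boxes. \qed

\section{Proof of Lemma~\ref{lem.net}}\label{app.net}

We may assume that $\varepsilon<\|\Gamma\|$. Stack the columns of $G$ into a single-input system, with Hankel operator $\Gamma_1$. For every row $b$, the norms $\|\Gamma T_b\|$ and $\|\Gamma_1T_b\|$ are within a factor $\sqrt m$ of each other.

Apply Lemma~\ref{lem.canon} to the stacked system with tolerance $2\sqrt m\,\varepsilon$. We obtain a row $b^0$, with entries of degree at most $n_1=mn$, such that
\begin{equation}\label{eq.b0}
|b^0|\le1,\qquad\|\Gamma T_{b^0}\|\le2m\varepsilon,\qquad E(S)\le2\varepsilon\ \Rightarrow\ |\Theta_S|\le\sqrt2\,|b^0|.
\end{equation}
Up to scalar factors, its entries are computed by a rational $LDL^*$ factorization. Let $Z_0$ be the set of zeros in $\D$ of its nonzero entries. Let $\delta(z)$ be the $\rho$-distance from $z$ to $Z_0$, with $\delta=1$ if $Z_0$ is empty.

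Put $\xi=1/(5n_1mk)$ and $\delta_0=\varepsilon/(4k\|\Gamma\|)$. Choose $\cP_0\subset\cP$ so that every $a\in\cP$ is within $\xi\max\{\delta(a),\delta_0\}$ of a point of $\cP_0$. Refining a grid on dyadic annuli around approximations to $Z_0$ achieves this with
\[
O\Big(\xi^{-2}\big[(1+\kappa)\log(2R/\alpha)+|Z_0|\log(1/\delta_0)\big]\Big)
\]
points.

First, move the points of $S_*$ that have $\delta(a)\le\delta_0$ to $\cP_0$. By Lemma~\ref{lem.move}(a), the new multiset, still called $S_*$, has $E(S_*)\le2\varepsilon$. Every $a\in S_*$ now has an $a'\in\cP_0$ with $\rho(a,a')\le\xi\delta(a)$. Let $S'$ be the multiset of these $a'$. We claim that
\begin{equation}\label{eq.claim}
|\Theta_{S'}|\lesssim|\Theta_{S_*}|+|b^0|/m\quad\text{on }\D.
\end{equation}

By continuity, it suffices to treat $z\notin Z_0$. Put $r=\delta(z)/(4n_1)$ and
\[
M=\prod\nolimits_{a\in S_*}\max\{\rho(z,a),r\}.
\]
By Jensen's formula, some $z'$ with $\rho(z,z')=r$ has $|\Theta_{S_*}(z')|\ge M$. In the coordinate $\theta_z$, each nonzero entry of $b^0$ has at most $n_1$ zeros and $n_1$ poles, all of modulus at least $\delta(z)$. Hence,
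\[
|b^0(z')|\le\Big(\frac{1+1/(4n_1)}{1-1/(4n_1)}\Big)^{n_1}|b^0(z)|\le2|b^0(z)|.
\]
By~\eqref{eq.b0}, we get $M\lesssim|b^0(z)|$.

Since $\delta(a)\le\delta(z)+\rho(z,a)$, we also have
\[
\rho(z,a')\le(1+\xi)\rho(z,a)+4n_1\xi r\le(1+1/k)\max\{\rho(z,a),r/m\}.
\]
If $\rho(z,a)\ge r/m$ for every $a\in S_*$, then $|\Theta_{S'}(z)|\le e|\Theta_{S_*}(z)|$. Otherwise, $|\Theta_{S'}(z)|\le eM/m$. This proves~\eqref{eq.claim}.

The row $b=(\Theta_{S_*},b^0/m)/\sqrt2$ satisfies $|b|\le1$ and $\|\Gamma T_b\|\le2\varepsilon$. By~\eqref{eq.claim}, $|\Theta_{S'}^8|\lesssim|b|^8$. Theorem~\ref{thm.wolff} shows that eight copies of $S'$ achieve error $O(\varepsilon)$. \qed

\section{Proof of Lemma~\ref{lem.kernel}}\label{app.kernel}

Split the weights so that each is at most one. Map $\D$ onto the upper half-plane and form the clusters of the second procedure in Appendix~\ref{app.round}.

For the $j$th cluster, we choose a point $p_j$ in its hyperbolic convex hull. If the cluster has an entry of height $s_j$, we take that entry. Otherwise, two entries have horizontal distance $s_j$. We then take a rational point on the geodesic joining them whose real part is in the middle third. In both cases, $p_j$ has height comparable to $s_j$ and is within $O(s_j)$ of every entry of the cluster. Let $U$ be the multiset of the $p_j$, so that $1\le|U|\le W$.

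For real $t$, put $P_a(t)=y_a/|t-a|^2$ and $H=\sum_jP_{p_j}$. The kernel $K_U$ is M\"obius invariant, and $|\theta_a'|\,d\mathrm m$ becomes $P_a\,dt/\pi$. By continuity, we may fix a finite $x\in\mathbb R$. Writing $K=K_U(\cdot,x)$, we get from the definition and~\eqref{eq.kernel} that
\begin{equation}\label{eq.Kbounds}
K(t)\le\min\Big\{1,\frac1{(t-x)^2H(t)H(x)}\Big\},\qquad\int KH\,dt=\pi.
\end{equation}

Say that $p\in U$ \emph{guards} an entry $a$ if, for every real $t$,
\[
\text{either}\quad P_a(t)\lesssim P_p(t)\qquad\text{or}\qquad(t-x)^2P_p(t)P_p(x)\gtrsim1.
\]
The second alternative implies $K(t)\lesssim P_p(x)/H(x)$. Hence, if $p$ guards $a$, then
\[
\int KP_a\,dt\lesssim\int KP_p\,dt+\frac{P_p(x)}{H(x)}.
\]
By~\eqref{eq.Kbounds}, the right side sums to $O(1)$ over $p\in U$. Every entry also has $\int KP_a\,dt\le\pi$. It therefore suffices to assign all but $O(1)$ of the weight to guards, with $O(1)$ weight per guard. We leave the entries that belong to no cluster unassigned.

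\emph{Entries with $|a-x|\ge s_j/8$, where $j$ is the cluster of $a$.} We show that $p_j$ guards $a$. If $|t-a|\ge s_j/16$, then $P_a(t)\lesssim P_{p_j}(t)$ because $y_a\le s_j$. Otherwise,
\[
|t-x|\ge|a-x|/2,\qquad P_{p_j}(t)\gtrsim1/s_j,\qquad P_{p_j}(x)\gtrsim s_j/|a-x|^2,
\]
which gives the second alternative. This assigns weight less than two to $p_j$.

\emph{The other entries.} Call them \emph{close}, and let $\mathcal J$ be the clusters that contain a close entry, in order of removal. For a close entry $a$, let $i(a)$ be the first $i\in\mathcal J$ with $s_i>8|a-x|$. This cluster is removed no later than the cluster of $a$.

The close entries with $i(a)=i$ are thus all present at step $i$, and they form a set of size at most $s_i/4$. By minimality, their weight is less than one. If $i$ is the first element of $\mathcal J$, we leave them unassigned. Otherwise, we assign them to $p_j$, where $j$ is the predecessor of $i$ in $\mathcal J$.

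For such an entry, $|a-x|\ge s_j/8$ by the choice of $i(a)$. Also, $|p_j-x|\lesssim s_j$ because $j\in\mathcal J$. If $|t-x|\ge s_j/16$, then
\[
P_{p_j}(t)\gtrsim s_j/(t-x)^2,\qquad P_{p_j}(x)\gtrsim1/s_j,
\]
which gives the second alternative. If $|t-x|<s_j/16$, then
\[
P_a(t)\le4/|a-x|\lesssim1/s_j\lesssim P_{p_j}(t).
\]
Hence, $p_j$ guards $a$. In total, each guard receives weight less than three, and the unassigned weight is less than two. \qed

\end{document}
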